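\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\hu}{\hat u}

\begin{document}

\title{A contraction principle at the empirical minimizer:\\ excess risks and sup-norm consistency for non-smooth contrasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study M-estimators in heteroscedastic regression with random design, for contrasts whose score may jump, as in quantile regression. We prove that an empirical process evaluated at the estimator obeys the bound that the contraction principle gives for Lipschitz functions, even when its summands are discontinuous. The model is arbitrary, and the same bound is false uniformly over the model. For an estimator that is consistent in sup-norm, this reduces the true and empirical excess risks to a linear process, without any entropy assumption. On possibly misspecified linear models of dimension $D$, it gives asymptotic normality of linear functionals when $D^2=o(n)$ and, given a localized basis, consistency in sup-norm when $D^3\ln n=o(n^2)$. Both exponents are optimal. For trigonometric polynomials, we obtain a uniform Bahadur representation when $D\ln^3n=o(n)$.

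\bigskip\noindent\textbf{keywords:} M-estimation, Quantile regression, Excess risk, Sup-norm, Bahadur representation, Contraction principle.
\end{abstract}

\section{Introduction}

Motivated by a conjecture of Arlot and Massart \cite{AM} on the slope heuristics, Saumard \cite{S12} computed to first order the true and empirical excess risks of least squares on a linear model. His proof expands the contrast into a linear part and a remainder, and discards the remainder by the contraction principle. This requires a Lipschitz score. It also requires the estimator to be consistent in sup-norm, which is assumption (H5) of \cite{S12}, checked there for histograms and piecewise polynomials. The paper asks how far first-order bounds can be extended, and how restrictive (H5) is.

Later work covers convex models \cite{Ch,GW,S17} and, for least squares in sup-norm, further bases \cite{BCCK,CC,NS,S18}. Discontinuous scores raise a different difficulty. On a model of dimension $D$, the remainder of the score is expected to be of order $D/n$, but its supremum near the target can be of order $(D/n)^{3/4}$. An argument that passes through this supremum loses a power of $D/n$.

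This loss runs through the theory of M-estimation in growing dimension started by Huber \cite{Hu}. He and Shao \cite{HS} obtain asymptotic normality when $D^2\ln D=o(n)$ for smooth scores, but need $D^3\ln^2D=o(n)$ for scores with jumps; see also Welsh \cite{We}. Smoothing the quantile loss gives $D^{8/3}=o(n)$ \cite{HPTZ}. The results of \cite{Po,Ma89,Lo} allow larger dimensions but assume a smooth score. For quantile regression on a general basis, the uniform results of \cite{BCCF,CVC} require at least $D^2=o(n)$. Weaker conditions are available for bases with local supports \cite{CFS}.

We show that the loss disappears when the process is evaluated at the estimator. Our main result, Theorem \ref{th:contraction}, says that there the contraction bound holds for functions that are Lipschitz only in conditional mean, such as indicators. It applies to least squares, quantile and other monotone contrasts on \emph{any} model, convex or not. Its source is a likelihood ratio inequality for M-estimators, Theorem \ref{th:LR}. We draw three consequences.
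\begin{itemize}
\item On any model, sup-norm consistency reduces both excess risks to the linear part of the contrast (Theorem \ref{th:general}).
\item On any linear model with a localized basis, the estimator is consistent in sup-norm when $D^3\ln n=o(n^2)$ (Theorem \ref{th:sup}). This can fail when $D$ is of order $n^{2/3}$. For trigonometric polynomials, $D$ can be nearly of order $n$ (Corollary \ref{cor:trig}).
\item On any linear model with a bounded unit envelope, linear functionals of the estimator are asymptotically normal when $D^2=o(n)$ (Theorem \ref{th:clt}). This covers unsmoothed, misspecified quantile regression, and the condition cannot be weakened.
\end{itemize}
To our knowledge, Theorems \ref{th:LR} and \ref{th:contraction} are new, as are these consequences for discontinuous scores.

Section \ref{s:frame} sets the framework and Section \ref{s:outline} describes the method. Sections \ref{s:general}, \ref{s:linear} and \ref{s:trig} treat arbitrary models, linear models and trigonometric polynomials. Section \ref{s:proofs} contains the proofs, followed by the classical tools that they use.

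\section{Framework and notations}\label{s:frame}

\subsection{Contrasts and excess risks}

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d.\ with law $P$ on $\mathcal X\times\R$. We write $P^X$ for the law of the design, $\|\cdot\|_p$ for the norm of $L_p(P^X)$ when $p<\infty$, and $\|\cdot\|_\infty$ for the supremum norm. The empirical measure is $P_n$, and $\PP_x,\E_x$ refer to the conditional law given $X=x$.

The contrast is $Ks(x,y)=\gamma(x,y,s(x))$. A model $M$ is any set of measurable functions on $\mathcal X$. We assume that some $s_M$ minimizes $PKs$ over $M$. The true and empirical excess risks of a minimizer $s_n$ of $P_nKs$ over $M$ are
\[
p_1=P(Ks_n-Ks_M),\qquad p_2=P_n(Ks_M-Ks_n).
\]
Given a family $(g_t)$ of functions on $\mathcal X\times\R$ and a function $u$ on $\mathcal X$, set $g_u(x,y)=g_{u(x)}(x,y)$. If $u$ is random, $Pg_u$ integrates over a new observation only. For a class $T$ and a function $w$ on $\mathcal X$, let
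\[
\Delta_T(w)=\E\sup_{u\in T}\Big|\frac1n\sum_{i=1}^n\epsilon_iw(X_i)u(X_i)\Big|,
\]
where the $\epsilon_i$ are independent Rademacher variables. Estimators are assumed measurable, and classes pointwise separable.

\subsection{Monotone estimators}

The contrast is \emph{monotone} if $y\mapsto\gamma(x,y,t)-\gamma(x,y,t')$ is nonincreasing whenever $t>t'$. Examples are $\rho(y-t)$ for any convex $\rho$, and the contrasts $b(t)-yt$ of exponential families.

Following Mor\'e and Rheinboldt \cite{MR}, a map $U$ from a subset of $\R^n$ to $\R^n$ is a \emph{$P_0$-map} if, for all $y\ne y'$, some index $i$ satisfies
\[
y_i\ne y_i'\quad\text{and}\quad(y_i-y_i')\big(U_i(y)-U_i(y')\big)\ge0 .
\]
This property is preserved when each $U_i$ is composed with a nondecreasing function. We call a random function $\hu$ a \emph{monotone estimator} if, for almost every design, $(Y_i)_i\mapsto(\hu(X_i))_i$ is a $P_0$-map on a set of full conditional probability. The next lemma uses the exchange argument of monotone comparative statics \cite{To}.

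\begin{lemma}\label{lem:mono}
Take a monotone contrast, any model $M$ and any deterministic penalty. Let $\hat s$ minimize $P_nKs+\mathrm{pen}(s)$ over $M$, ties being broken by a fixed total order on $M$. Then $\hat s-s_0$ is a monotone estimator for every fixed function $s_0$.
\end{lemma}

\begin{proof}
Fix the design and let $\mathcal C_y$ be the criterion for the responses $y$. Let $s,s'$ be the estimates for $y\ne y'$. Suppose that $(y_i-y_i')(s-s')(X_i)<0$ whenever $y_i\ne y'_i$. By monotonicity, for every $i$,
\[
(Ks'-Ks)(X_i,y_i)\le(Ks'-Ks)(X_i,y_i').
\]
Summing gives $0\le\mathcal C_y(s')-\mathcal C_y(s)\le\mathcal C_{y'}(s')-\mathcal C_{y'}(s)\le0$. Hence $s$ and $s'$ minimize both criteria. The tie-breaking rule forces $s=s'$, a contradiction.
\end{proof}

\section{Outline of the approach}\label{s:outline}

We wish to bound $(P_n-P)g_{\hu}$, where $g_t$ may jump in $t$. Condition on the design. If $\hu(X_i)$ depended only on $Y_1,\dots,Y_{i-1}$, any product of likelihood ratios $\prod_iq_i(Y_i,\hu(X_i))$ would have mean one, and Bernstein's inequality would follow. An M-estimator depends on all the responses. Nevertheless, the mean is still at most one if the law with density $q_i(\cdot,t)$ moves down as $t$ increases. Indeed, the estimator cannot move against the data, so a system in which the data move against the estimator has at most one fixed point.

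The natural choice $q=1+\lambda(g_t-\E_xg_t)$ need not move down. We repair it by subtracting a term that is linear in $t$ and increasing in $y$. A term of the size of the Lipschitz constant \emph{in mean} of $g$ is enough. Only processes that are Lipschitz in $u$ then remain, and the usual contraction principle applies to them.

On a linear model, this controls the estimating equations in each direction, provided that the estimator is already close to $s_M$ in sup-norm. We remove this proviso by following a continuous path of constrained estimators that starts at $s_M$.

\section{Bounds on arbitrary models}\label{s:general}

\subsection{Main assumptions}

Let $w\ge0$ be a function on $\mathcal X$. A family $(g_t)_{|t|\le R}$ is \emph{$w$-Lipschitz in mean} if, for almost every $x$, all $t,t'$ and every half-line $J\subset\R$,
\begin{equation}\label{eq:lip}
\E_x\big[|g_t-g_{t'}|\one_{Y\in J}\big]\le w(x)\,|t-t'|\,\PP_x(Y\in J).
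\end{equation}
The case $J=\R$ follows by addition. Our applications use the following assumptions, with constants $A\ge1$ and $\delta>0$.

\begin{itemize}
\item (\textbf{C1}) The contrast is monotone, and is finite and convex in $t$. Its score is defined from the right derivative by $\psi_t(x,y)=-\partial_t^+\gamma(x,y,s_M(x)+t)$. Almost surely, $|\psi_t|\le A$ for $|t|\le2\delta$.
\item (\textbf{C2}) The family $(\psi_t)_{|t|\le2\delta}$ is $A$-Lipschitz in mean.
\item (\textbf{C3}) There is a function $a$ with $A^{-1}\le a\le A$ such that $|\E_x(\psi_t-\psi_0)+a(x)t|\le At^2$ for $|t|\le2\delta$.
\end{itemize}
We set $\langle u,v\rangle=P(auv)$ and $\|u\|^2=\langle u,u\rangle$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $A$, $\delta$ and, when it appears, $\alpha$. They may change from line to line.

\subsection{Theorems}

\begin{theorem}\label{th:LR}
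Let $Y=(Y_1,\dots,Y_n)$ have independent real coordinates with arbitrary laws $\mu_i$, and let $\Theta\subset\R$ be finite. For $t\in\Theta$, let $q_i(\cdot,t)$ be a probability density with respect to $\mu_i$. Assume that
\[
G_{i,t}(y)=\int_{(-\infty,y]}q_i(\cdot,t)\,d\mu_i
\]
is nondecreasing in $t$, for all $i$ and $y$. Then every measurable $P_0$-map $U$, defined on a set of full probability and with values in $\Theta^n$, satisfies
\[
\E\prod_{i=1}^nq_i\big(Y_i,U_i(Y)\big)\le1 .
\]
\end{theorem}

\begin{theorem}\label{th:contraction}
Let $\hu$ be a monotone estimator and $T$ a deterministic class of functions bounded by $R$. Let $(g_t)_{|t|\le R}$ be $w$-Lipschitz in mean, and either right-continuous or left-continuous in $t$. Assume that $g_0=0$, $|g_t|\le b$, $Rw\le b$ and
\[
\sup_{u\in T}P(g_u^2+w^2u^2)\le v .
\]
For every $\ell>0$, outside an event of probability $4e^{-\ell}$, the condition $\hu\in T$ implies
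\begin{equation}\label{eq:main}
|(P_n-P)g_{\hu}|\le C\Big(\Delta_T(w)+\sqrt{\frac{v\ell}n}+\frac{b\ell}n\Big),
\end{equation}
where $C$ is an absolute constant.
\end{theorem}

To apply this to the excess risks, write $\mathcal E(u)=P(K(s_M+u)-Ks_M)$ and
\[
T(R,r)=\{u\in M-s_M:\ \|u\|_\infty\le R,\ \|u\|\le r\}.
\]

\begin{theorem}\label{th:general}
Assume (\textbf{C1})--(\textbf{C3}). Let $M$ be any model, and let $s_n$ be an empirical minimizer with ties broken as in Lemma \ref{lem:mono}. Fix $R\le\delta$ and $r,\ell>0$. Put $T=T(R,r)$ and
\[
\Gamma_n(L)=\sup\{(P_n-P)(\psi_0u):u\in T,\ \mathcal E(u)=L\}-L .
\]
\begin{enumerate}
\item[(i)] Outside an event of probability $8e^{-\ell}$, the condition $s_n-s_M\in T$ implies
\[
\sup_{L\ge0}\Gamma_n(L)-\tau\le p_2\le\Gamma_n(p_1)+\tau,\qquad
\tau=C\Big(R\Delta_T(1)+r\sqrt{\frac{R\ell}n}+\frac{R\ell}n\Big).
\]
\item[(ii)] Let $w$ be a bounded function with $M+\R w\subset M$. Outside an event of probability $16e^{-\ell}$, the condition $s_n-s_M\in T$ implies
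\[
|\langle w,s_n-s_M\rangle-P_n(\psi_0w)|\le C\|w\|_\infty\Big(\Delta_T(1)+r^2+\sqrt{\frac{r\ell}n}+\frac\ell n\Big).
\]
\end{enumerate}
\end{theorem}

By (i), $p_2$ is within $\tau$ of the supremum of $\Gamma_n$, and $p_1$ attains this supremum up to $2\tau$. This is the representation used in \cite{BM,S12}, with the contrast replaced by its linear part. At a radius where $\Delta_T(1)\le Cr^2$ and $\ell\le nr^2$, we have $\tau\le C\sqrt R\,r^2$. So $\tau=o(r^2)$ as soon as $R\to0$, however slowly. At such a radius, (ii) gives a remainder $o_{\PP}(n^{-1/2})$ when $r=o(n^{-1/4})$, and here $R$ need not be small.

\subsection{Some additional comments}

Condition \eqref{eq:lip} holds for Lipschitz families, but also for indicators. Let $e=Y-s_0(X)$ have conditional distribution function $F_x$, with a density satisfying $f_x\le A\min(F_x,1-F_x)$ on $[y_0-R,y_0+R]$. Integrating this inequality shows that
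\begin{equation}\label{eq:ind}
g_t=\one_{e\le y_0+t}-\one_{e\le y_0}
\end{equation}
is $A$-Lipschitz in mean. Theorem \ref{th:contraction} therefore controls the empirical distribution function of least-squares residuals on any bounded model. For linear models, this process was studied by Mammen \cite{Ma96}.

The estimator in \eqref{eq:main} cannot be replaced by a supremum over $T$. Take \eqref{eq:ind} with uniform noise, and let $T$ consist of the histograms on $D$ equiprobable cells that are bounded by $R=\sqrt{D/n}$. On each cell we see a centered counting process with about $nR/D$ jumps. The supremum is thus of order $(D/n)^{3/4}$, whereas $\Delta_T(1)\le D/n$.

Least squares satisfies (\textbf{C1})--(\textbf{C3}) when $Y$ and $s_M$ are bounded, and so does logistic regression when $s_M$ is bounded. These scores are Lipschitz, so the classical contraction principle would do for them. Now take $\gamma=\rho(y-t)$, where $\rho$ is convex and the nonzero measure $\rho''$ is carried by a compact interval $I$. This covers the quantile, Huber and $\varepsilon$-insensitive losses. Suppose that, on a neighborhood of $I$, the conditional density $f_x$ of $Y-s_M(X)$ is Lipschitz and bounded above and below, uniformly in $x$. Then the three assumptions hold with $a(x)=\int f_x\,d\rho''$, because $\psi_0-\psi_t$ is a mixture of the functions \eqref{eq:ind}. For quantile regression, $I=\{0\}$. The model is never assumed to contain the target.

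The link between uniqueness of a solution and a total mass of at most one is familiar elsewhere. It appears in the coherency conditions for simultaneous equations \cite{GLM} and in the anticipating Girsanov theorem \cite{UZ}. Theorem \ref{th:LR} rests on the same idea, with no differentiability and no assumption on the laws.

\section{The case of linear models}\label{s:linear}

\subsection{Assumptions on the model}

From now on, $M$ is a vector space of dimension at most $D$.
\begin{itemize}
\item (\textbf{M1}) For all $u\in M$, $\|u\|_\infty\le A\sqrt D\,\|u\|$.
\item (\textbf{M2}) There is a set $\W\subset M$ of at most $n^A$ functions, each satisfying $\|w\|\le A\sqrt D$, such that $\|u\|_\infty\le N(u):=\max_{w\in\W}|\langle w,u\rangle|$ for all $u\in M$.
\end{itemize}
Condition (\textbf{M1}) is the bounded unit envelope (H3) of \cite{S12}, and it follows from (\textbf{M2}). A localized basis, assumption (H4) of \cite{S12}, is an orthonormal basis $(\varphi_k)$ in $L_2(P^X)$ with $\|u\|_\infty\le r_M\sqrt D\max_k|P(u\varphi_k)|$. When $D\le n$ it gives (\textbf{M2}): take for $\W$ the representers of the forms $u\mapsto r_M\sqrt D\,P(u\varphi_k)$.

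The linear approximation to $s_n-s_M$ is the element $L_n\in M$ defined by
\[
\langle w,L_n\rangle=P_n(\psi_0w),\qquad w\in M .
\]
The results below hold for all empirical minimizers at once, so no tie-breaking rule is needed.

\subsection{Rates of convergence in sup-norm}

\begin{theorem}\label{th:sup}
Assume (\textbf{C1})--(\textbf{C3}) and (\textbf{M2}), and let $\alpha>0$. Suppose that $D\ge\ln n$ and
\[
R_n:=\sqrt{\frac{D\ln n}n}+\frac{D^{3/2}\sqrt{\ln n}}n\le c .
\]
Fix $w\in M$. With probability at least $1-n^{-\alpha}$, empirical minimizers exist and all of them satisfy
\begin{align}
\|s_n-s_M\|_\infty&\le CR_n,\label{eq:sup}\\
|\langle w,s_n-s_M-L_n\rangle|&\le C\|w\|\Big(\sqrt{\frac{R_n\ln n}n}+\frac{D\sqrt{\ln n}}n\Big).\label{eq:bah}
\end{align}
\end{theorem}

Since $D$ is only an upper bound on the dimension, smaller models are covered by taking $D=\ln n$.

\subsection{Asymptotic normality}

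\begin{theorem}\label{th:clt}
Let $P$, $M$, $D$ and $w\in M$ depend on $n$, with $\|w\|=1$. Assume (\textbf{C1})--(\textbf{C3}) and (\textbf{M1}), with fixed $A$ and $\delta$. If $D^2/n\to0$, then empirical minimizers exist with probability tending to one, and
\begin{equation}\label{eq:lin}
\sqrt n\,\sup_{s_n}|\langle w,s_n-s_M\rangle-P_n(\psi_0w)|\to0\quad\text{in probability},
\end{equation}
where the supremum is over all empirical minimizers. If moreover $P(\psi_0^2w^2)$ is bounded away from zero, then
\[
\frac{\sqrt n\,\langle w,s_n-s_M\rangle}{\sqrt{P(\psi_0^2w^2)}}\to\mathcal N(0,1)\quad\text{in distribution}.
\]
\end{theorem}

Every linear form on $M$ is a multiple of some $\langle w,\cdot\rangle$, and $P(\psi_0^2w^2)$ is the usual sandwich variance.

\subsection{Comments}

The powers of $D$ in both theorems are optimal under their assumptions.

\begin{proposition}\label{prop:lower}
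Let $D\to\infty$ with $D\ln n/n\to0$. In each case below, there are a law $P$ and a model of dimension $D$ with a localized basis for which (\textbf{C1})--(\textbf{C3}) hold, all with absolute constants.
\begin{enumerate}
\item[(i)] For a Huber contrast and $D/\sqrt n\to\infty$, with probability tending to one, every minimizer satisfies $\|s_n-s_M\|_\infty\ge\min\{1,D^{3/2}/(3n)\}$.
\item[(ii)] For median regression, there are two minimizers $s_n^+,s_n^-$ and a deterministic $w\in M$ with $\|w\|=1$ such that $\langle w,s_n^+-s_n^-\rangle=(1+o_{\PP}(1))D/n$.
\end{enumerate}
\end{proposition}

By (ii), \eqref{eq:lin} can fail when $D$ is of order $\sqrt n$. By (i), a localized basis does not ensure sup-norm consistency when $D$ is of order $n^{2/3}$. We do not know whether the factor $\sqrt{\ln n}$ is needed in the second term of $R_n$.

\section{The case of trigonometric polynomials}\label{s:trig}

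Larger dimensions are possible when the kernel of the model decays. Define $k_x\in M$ by $\langle k_x,u\rangle=u(x)$ for $u\in M$. Under (\textbf{M2}), set
\[
\Lambda=1+\max_{w\in\W}\Big(\|w\|_1+\frac1{\sqrt D}\int\|wk_x\|_2\,dP^X(x)\Big),\qquad\eta=\sqrt{\frac{D\ln n}n}.
\]
The quantity $\Lambda$ is a variant of the Lebesgue constant.

\begin{theorem}\label{th:lambda}
Assume (\textbf{C1})--(\textbf{C3}) and (\textbf{M2}), and let $\alpha>0$. If $D\ge\ln n$ and $\Lambda\eta\le c$, then with probability at least $1-n^{-\alpha}$ empirical minimizers exist and all of them satisfy
\[
\|s_n-s_M\|_\infty\le C\eta,\qquad\|s_n-s_M-L_n\|_\infty\le C(\eta^{3/2}+\Lambda\eta^2).
\]
\end{theorem}

\begin{corollary}\label{cor:trig}
Let $\mathcal X=\R/2\pi\mathbb Z$, and let $M$ be the space of trigonometric polynomials of degree at most $m$, with $D=2m+1$. Assume (\textbf{C1})--(\textbf{C3}). Assume also that $\omega=a\,dP^X/dx$ is $A$-Lipschitz, with $A^{-1}\le\omega\le A$. If $\ln n\le D\le cn/\ln^3n$, then the conclusions of Theorem \ref{th:lambda} hold with $\Lambda$ replaced by $\ln D$.
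\end{corollary}

Quantile regression on the Fourier basis thus attains the rate $\sqrt{D\ln n/n}$, which \cite{S12} obtains for least squares on histograms. The term $\eta^{3/2}=(D\ln n/n)^{3/4}$ has the classical Bahadur exponent.

\section{Proofs}\label{s:proofs}

Tools (\textbf{T1})--(\textbf{T3}) are stated in Section \ref{s:tools}.

\subsection{Proofs of Section \ref{s:general}}

\begin{proof}[Proof of Theorem \ref{th:LR}]
Let $V_1,\dots,V_n$ be independent and uniform on $(0,1)$. For $t\in\Theta^n$, define $Y^t$ by
\[
Y_i^t=\inf\{y:G_{i,t_i}(y)\ge V_i\}.
\]
The vector $Y^t$ has density $\prod_iq_i(y_i,t_i)$ with respect to the law of $Y$. So it lies almost surely in the domain of $U$, and
\[
\E\prod_iq_i(Y_i,U_i(Y))=\sum_{t\in\Theta^n}\E\Big[\one_{U(Y)=t}\prod_iq_i(Y_i,t_i)\Big]=\sum_{t\in\Theta^n}\PP\big(U(Y^t)=t\big).
\]
It suffices to show that the events on the right are disjoint. Suppose that $U(Y^t)=t$ and $U(Y^{t'})=t'$ with $t\ne t'$. Then $Y^t\ne Y^{t'}$. Since $Y_i^t$ is a nonincreasing function of $t_i$, every index with $Y_i^t\ne Y_i^{t'}$ satisfies $(Y_i^t-Y_i^{t'})(t_i-t_i')<0$. This is impossible for a $P_0$-map.
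\end{proof}

\begin{proof}[Proof of Theorem \ref{th:contraction}]
Let $F_x$ be the conditional distribution function of $Y$. Put
\[
m_x(y)=F_x(y)(1-F_x(y)),\qquad\sigma(x,y)=F_x(y-)+F_x(y)-1 .
\]
Then $|\sigma|\le1$. Comparing two independent copies of $Y$ gives $\E_x[(\sigma+1)\one_{Y\le y}]=F_x(y)^2$. Hence
\begin{equation}\label{eq:sigma}
\E_x\sigma=0,\qquad\E_x[\sigma\one_{Y\le y}]=-m_x(y).
\end{equation}
Fix $0<\lambda\le1/(100b)$ and define
\[
\tilde g_t=g_t+4\lambda g_t^2,\qquad h_t=\tilde g_t-\E_x\tilde g_t-3wt\sigma .
\]
We have $|\tilde g_t|\le1.04|g_t|$, $|\tilde g_t-\tilde g_{t'}|\le1.08|g_t-g_{t'}|$, $\E_xh_t=0$ and $|h_t|\le6b$. In particular, $1+\lambda h_t$ is a probability density with respect to $\PP_x$.

Let $t>t'$ and $d=\tilde g_t-\tilde g_{t'}$. By \eqref{eq:lip},
\[
\big|\E_x[(d-\E_xd)\one_{Y\le y}]\big|=\big|(1-F_x(y))\E_x[d\one_{Y\le y}]-F_x(y)\E_x[d\one_{Y>y}]\big|\le2.16\,w(x)(t-t')m_x(y).
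\]
Together with \eqref{eq:sigma}, this gives $\E_x[(h_t-h_{t'})\one_{Y\le y}]\ge0$. So the densities $1+\lambda h_t$ satisfy the assumption of Theorem \ref{th:LR}.

Clip each $\hu(X_i)$ to $[-R,R]$ and round it to $2^{-k}R\mathbb Z$. Round upward if $g$ is right-continuous, and downward otherwise. The result is still a $P_0$-map. Apply Theorem \ref{th:LR} conditionally on the design and let $k\to\infty$. Fatou's lemma gives
\[
\E\Big[\one_{\hu\in T}\prod_i\big(1+\lambda h_{\hu}(X_i,Y_i)\big)\Big]\le1 .
\]
We have $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. By Markov's inequality, outside an event of probability $e^{-\ell}$, the condition $\hu\in T$ implies
\[
P_nh_{\hu}\le\lambda P_nh_{\hu}^2+\frac\ell{\lambda n}.
\]
Now $h_t^2\le4g_t^2+4\E_xg_t^2+27w^2t^2$. The terms $4\lambda P_ng_{\hu}^2$ on the two sides cancel, which leaves
\begin{equation}\label{eq:H}
P_ng_{\hu}\le P_nH_{\hu}+\frac\ell{\lambda n},\qquad H_t=\E_xg_t+3wt\sigma+27\lambda\big(\E_xg_t^2+w^2t^2\big).
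\end{equation}
The function $t\mapsto H_t$ vanishes at zero. It is Lipschitz in the ordinary sense, with constant at most $4w+108\lambda bw\le6w$. Thus $|H_u|\le6b$ and $PH_u^2\le36v$ for $u\in T$. By (\textbf{T1}) and (\textbf{T2}), outside another event of probability $e^{-\ell}$,
\[
\sup_{u\in T}|(P_n-P)H_u|\le C\Big(\Delta_T(w)+\sqrt{\frac{v\ell}n}+\frac{b\ell}n\Big).
\]
Finally, $PH_u\le Pg_u+27\lambda v$ on $T$. Insert these bounds into \eqref{eq:H} and take $\lambda=\min\{\sqrt{\ell/(nv)},1/(100b)\}$. This bounds $(P_n-P)g_{\hu}$ from above. The same argument applies to $-g$.
\end{proof}

The next lemma applies Theorem \ref{th:contraction} to the score. Let $\psi_t^-\ge\psi_t$ be the left limit of $\psi$ at $t$. We call $z_1,\dots,z_n$ \emph{scores at $\hu$} if $\psi_{\hu}(X_i,Y_i)\le z_i\le\psi^-_{\hu}(X_i,Y_i)$ for all $i$. This means that the $-z_i$ are subgradients of the contrast.

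\begin{lemma}\label{lem:score}
Assume (\textbf{C1})--(\textbf{C3}). Let $\hu$ be a monotone estimator, $T$ a class bounded by $\delta$, and $w$ a bounded function. Put $V=\sup_{u\in T}P(w^2|u|)$. Outside an event of probability $16e^{-\ell}$, if $\hu\in T$, all scores at $\hu$ satisfy
\[
\Big|\frac1n\sum_iz_iw(X_i)-P_n(\psi_0w)+\langle w,\hu\rangle\Big|\le C\Big(\Delta_T(w)+P(|w|\hu^2)+\sqrt{\frac{V\ell}n}+\frac{\|w\|_\infty\ell}n\Big).
\]
\end{lemma}

\begin{proof}
By (\textbf{C2}), for almost every $x$ and each $|t|\le\delta$, we have $\psi_t^-=\psi_t$ almost surely under $\PP_x$. So $\psi^-$ satisfies (\textbf{C2}) and (\textbf{C3}) on $[-\delta,\delta]$. Write $w=w_+-w_-$. The average $n^{-1}\sum_iz_iw(X_i)$ lies between
\[
P_n(w_+\psi_{\hu}-w_-\psi^-_{\hu})\quad\text{and}\quad P_n(w_+\psi^-_{\hu}-w_-\psi_{\hu}).
\]
Apply Theorem \ref{th:contraction} to the four families $w_\pm(\psi_t-\psi_0)$ and $w_\pm(\psi_t^--\psi_0^-)$. They are $A|w|$-Lipschitz in mean. We may take $b=C\|w\|_\infty$ and $v=CV$, because $\E_x(\psi_t-\psi_0)^2\le2A^2|t|$. By (\textbf{C3}), their means at $u$ differ from $-\langle w_\pm,u\rangle$ by at most $AP(w_\pm u^2)$. The claim follows.
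\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
(i) Put $g_t=\int_0^t(\psi_\theta-\psi_0)\,d\theta$ and $Q(u)=(P_n-P)(\psi_0u)-\mathcal E(u)$. For $u\in T$,
\[
P_n\big(Ks_M-K(s_M+u)\big)=Q(u)+(P_n-P)g_u .
\]
On $[-R,R]$, the family $g$ is $AR$-Lipschitz in mean, with $|g_t|\le2AR$ and $\E_xg_t^2\le A^2Rt^2$. Theorem \ref{th:contraction} therefore gives the bound $|(P_n-P)g_{\hu}|\le\tau$ for any given monotone estimator $\hu$. Taking $\hu=s_n-s_M$ yields $p_2\le\Gamma_n(p_1)+\tau$.

Next, let $T_k$ be finite sets increasing to a countable dense subset of $T$. The contrast $-\psi_0(x,y)t$ is monotone, because $\psi_0$ is nondecreasing in $y$. By Lemma \ref{lem:mono}, the first maximizer of $Q$ on $T_k$ is a monotone estimator. Hence $\max_{T_k}Q\le p_2+\tau$ with probability at least $1-4e^{-\ell}$. These events decrease with $k$. So the same bound holds for $\sup_TQ=\sup_L\Gamma_n(L)$.

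(ii) The convex function $\theta\mapsto P_nK(s_n+\theta w)$ is minimal at zero. So some scores at $s_n-s_M$ satisfy $\sum_iz_iw(X_i)=0$. Apply Lemma \ref{lem:score}, with $V\le C\|w\|_\infty^2r$.
\end{proof}

\subsection{Technical lemmas for linear models}

Throughout this section we assume (\textbf{C1})--(\textbf{C3}) and (\textbf{M1}). Since $s_M$ minimizes the risk, $P(\psi_0w)=0$ for $w\in M$. By (\textbf{C3}),
\begin{equation}\label{eq:curv}
\mathcal E(u)\ge\tfrac14\|u\|^2\quad\text{for }u\in M\text{ with }\|u\|_\infty\le\delta_1:=\min\{\delta,1/(2A^2)\}.
\end{equation}
If $(\varphi_j)$ is an orthonormal basis for $\langle\cdot,\cdot\rangle$, then $\sum_j\varphi_j^2(x)=\|k_x\|^2\le A^2D$. The Cauchy--Schwarz inequality gives, for every bounded $w$,
\begin{equation}\label{eq:Delta}
\Delta_{T(R,r)}(w)\le r\Big(\frac1n\sum_jP(w^2\varphi_j^2)\Big)^{1/2}\le Cr\|w\|\sqrt{D/n}.
\end{equation}
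Let $\mathcal G$ be the event that $P_nu^2\le2Pu^2$ for all $u\in M$. By (\textbf{T3}), $\PP(\mathcal G^c)\le De^{-n/(3A^3D)}$.

For $r\ge0$ and $v\in M$, let $u_{r,v}$ minimize the triple
\[
\big(P_nK(s_M+u),\ -\langle v,u\rangle,\ \|u\|\big)
\]
in lexicographic order over the ball $\{u\in M:\|u\|\le r\}$. By compactness and convexity, it exists and is unique. By Lemma \ref{lem:mono}, it is a monotone estimator.

\begin{lemma}\label{lem:path}
If $\|u_{r,v}\|<r$, then $s_M+u_{r,v}$ is an empirical minimizer over $M$, and it maximizes $\langle v,\cdot\rangle$ among these minimizers. In all cases, $\|u_{r',v}-u_{r,v}\|^2\le r'^2-r^2$ for $r'\ge r$.
\end{lemma}

\begin{proof}
Write $u=u_{r,v}$ and $u'=u_{r',v}$, and compare points by the first two entries of the triple. If a point is strictly better than $u$, then by convexity so is the open segment joining it to $u$. When $\|u\|<r$, this segment meets the ball, so no such point exists. This proves the first claim, and shows that $u'=u$ in that case.

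Suppose that $\|u\|=r$. The points at least as good as $u$ form a convex set that contains $u'$, and $u$ is its point of smallest norm. Hence $\langle u,u'-u\rangle\ge0$, and $\|u'-u\|^2\le\|u'\|^2-\|u\|^2\le r'^2-r^2$.
\end{proof}

\begin{lemma}\label{lem:dir}
Let $R\le\delta$, $0<r'\le r$, $T=T(R,r)$ and $\hu=u_{r',v}$. Put
\[
\beta=r\sqrt{D/n}+\|\hu\|_4^2 .
\]
There is a random $\mu\ge0$, equal to zero when $\|\hu\|<r'$, with the following property. For each $w\in M$ and $\ell>0$, outside an event of probability $18e^{-\ell}$, the condition $\hu\in T$ implies
\begin{equation}\label{eq:a}
|\langle w,(1+\mu)\hu-L_n\rangle|\le C\Big(\Delta_T(w)+P(|w|\hu^2)+\|w\|\sqrt{\frac{R\ell}n}+\|w\|\frac{\sqrt D\,\ell}n\Big)
\end{equation}
and, if $\mathcal G$ also holds,
\begin{equation}\label{eq:b}
|\langle w,\hu\rangle|\le C\|w\|\big(\beta+\sqrt{\ell/n}\big).
\end{equation}
\end{lemma}

\begin{proof}
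The Kuhn--Tucker conditions provide $\mu$ and scores at $\hu$ such that $n^{-1}\sum_iz_iw(X_i)=\mu\langle w,\hu\rangle$ for all $w\in M$. Lemma \ref{lem:score} then gives \eqref{eq:a}.

For \eqref{eq:b}, we may assume $w\neq0$. Let $B=\|w\|\sqrt{n/\ell}$, $w'=w\one_{|w|\le B}$ and $w''=w-w'$. On $\mathcal G$,
\begin{equation}\label{eq:trunc}
(P_n+P)|w''|\le3Pw^2/B\le C\|w\|\sqrt{\ell/n}.
\end{equation}
Apply Lemma \ref{lem:score} to $w'$, and use \eqref{eq:Delta} and $P(|w|\hu^2)\le C\|w\|\|\hu\|_4^2$. Since $z_i$, $\psi_0$ and $a\hu$ are bounded, \eqref{eq:trunc} controls the contribution of $w''$. We obtain
\[
|(1+\mu)\langle w,\hu\rangle-P_n(\psi_0w')|\le C\|w\|\big(\beta+\sqrt{\ell/n}\big).
\]
By (\textbf{T2}) for a single function, $|(P_n-P)(\psi_0w')|\le C\|w\|\sqrt{\ell/n}$; here we may assume $\ell\ge1$. Also, $P(\psi_0w')=-P(\psi_0w'')$ is controlled by \eqref{eq:trunc}. As $\mu\ge0$, this proves \eqref{eq:b}. Applying the three probability bounds at level $\ell+1\le2\ell$, the exceptional probability is at most $33e^{-\ell-1}\le18e^{-\ell}$.
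\end{proof}

We also need the usual bound in quadratic norm. Let
\[
Z_r=\sup_{u\in T(\delta_1,r)}|(P_n-P)(K(s_M+u)-Ks_M)|.
\]
We have $P_nK(s_M+u_{r,v})\le P_nKs_M$. So (\textbf{T1}), \eqref{eq:Delta} and \eqref{eq:curv} give
\begin{equation}\label{eq:Z}
\E Z_r\le Cr\sqrt{D/n},\qquad\|u_{r,v}\|^2\le4Z_r\quad\text{if }\|u_{r,v}\|_\infty\le\delta_1 .
\end{equation}
Suppose that $\ln n\le D\le n$, and put $r_*=C_0\sqrt{D/n}$. By (\textbf{T2}), $Z_{r_*}\le C(C_0+1)D/n$ with probability at least $1-n^{-\alpha-1}$, where $C$ does not depend on $C_0$. We fix $C_0$ so large that $\mathcal B=\{4Z_{r_*}<r_*^2\}$ has at least this probability. Define the grid
\[
r_j=r_*\sqrt j/n^2,\qquad0\le j\le n^4 .
\]

\begin{lemma}\label{lem:boot}
Let $n$ be larger than a suitable constant, $v\in M$ and $2/n\le R\le\delta_1$. Suppose that $\mathcal B$ holds and that, for every $j\ge1$, $\|u_{r_j,v}\|_\infty\le R$ implies $\|u_{r_j,v}\|_\infty\le R/2$. Then $\|u_{r_*,v}\|_\infty\le R/2$ and $\|u_{r_*,v}\|<r_*$.
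\end{lemma}

\begin{proof}
By Lemma \ref{lem:path}, consecutive points of the path differ in sup-norm by at most $A\sqrt D\,r_*/n^2\le1/n$. Since $u_{0,v}=0$, induction on $j$ gives the first bound. The second follows from \eqref{eq:Z}.
\end{proof}

\subsection{Proofs of Section \ref{s:linear}}

\begin{proof}[Proof of Theorem \ref{th:sup}]
Taking $c$ small ensures that $n$ is large, $D\le n$ and $\PP(\mathcal G^c)\le n^{-\alpha-1}$. Let $\mathcal V=\pm\W\cup\{\pm w\}$. For $m\ge1$, let $\W_m$ be the set of averages of $m$ elements of $\pm\W$, with repetitions allowed. It has at most $(2n^A)^m$ elements.

Apply \eqref{eq:b} with $R=\delta_1$, $r=r_*$ and $\ell$ a large multiple of $m\ln n$, and take a union bound. Outside an event of probability $3n^{-\alpha-1}$, the event $\mathcal B$ holds, and every $\hu=u_{r_j,v}$ with $v\in\mathcal V$ and $\|\hu\|_\infty\le\delta_1$ satisfies
\begin{equation}\label{eq:all}
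|\langle f,\hu\rangle|\le C\|f\|\Big(\beta+\sqrt{\frac{m\ln n}n}\Big)\quad\text{for all }m\ge1,\ f\in\W_m .
\end{equation}
Fix such an outcome and such a $\hu$. The next two steps are deterministic.

\emph{Step 1: level sets of $\hu$.} We use Maurey's sampling argument \cite{Pi}. Let $\theta>0$, and suppose that $p=P^X(|\hu|>\theta)$ is positive. By (\textbf{M2}) and the separation theorem, every $k_x$ belongs to the convex hull of $\pm\W$. So does
\[
\bar f=\frac1p\int_{|\hu|>\theta}\mathrm{sign}(\hu(x))\,k_x\,dP^X(x).
\]
We have $\langle\bar f,\hu\rangle\ge\theta$. Moreover $\langle\bar f,u\rangle\le p^{-1/2}\|u\|_2$ for all $u\in M$, so $\|\bar f\|^2\le A/p$.

Put $m=\lceil Dp\rceil$. Let $f$ be the average of $m$ independent random elements of $\pm\W$ with mean $\bar f$, and write $\E'$ for the corresponding expectation. Then
\[
\E'\|f\|^2\le A/p+A^2D/m\le C/p .
\]
We also have $\E'\|f\|^2\le CD/m$. Indeed, either $m=1$ and $\|f\|^2\le A^2D$, or $m\le2Dp$. Averaging \eqref{eq:all} over $f$ gives $\theta\le C\beta p^{-1/2}+C\eta$. Consequently, for some $\theta_0=C\eta$,
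\[
P^X(|\hu|>\theta)\le C\beta^2/\theta^2\qquad\text{for all }\theta\ge\theta_0 .
\]

\emph{Step 2: the bound improves itself.} Write $P\hu^4=\int_0^\infty4\theta^3P^X(|\hu|>\theta)\,d\theta$ and split the integral at $\theta_0$. This gives
\[
P\hu^4\le2\theta_0^2P\hu^2+C\beta^2\|\hu\|_\infty^2 .
\]
By the definition of $\beta$, we deduce that $\beta\le C\eta r_*+C_1\|\hu\|_\infty\beta$ for a constant $C_1$. Put $\delta_2=\min\{\delta_1,1/(2C_1)\}$. If $\|\hu\|_\infty\le\delta_2$, then, using also \eqref{eq:all} with $m=1$,
\begin{equation}\label{eq:self}
\beta\le C\frac{D\sqrt{\ln n}}n,\qquad N(\hu)\le C\sqrt D\Big(\beta+\sqrt{\frac{\ln n}n}\Big)\le C_2R_n .
\end{equation}

\emph{Step 3: conclusion.} Choose $c$ so that $C_2R_n\le\delta_2/2$. Lemma \ref{lem:boot}, with $R=\delta_2$, shows that each $u_{r_*,v}$ with $v\in\mathcal V$ is interior to its ball and satisfies \eqref{eq:self}. By Lemma \ref{lem:path}, minimizers exist and all of them satisfy
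\begin{equation}\label{eq:ext}
\langle v,s_n-s_M\rangle\le\langle v,u_{r_*,v}\rangle,\qquad v\in\mathcal V .
\end{equation}
Taking $v\in\pm\W$ proves \eqref{eq:sup}.

Now apply \eqref{eq:a} to $u_{r_*,w}$ and $u_{r_*,-w}$, with $R=C_2R_n$ and $\ell=(\alpha+1)\ln n$. Here $\mu=0$. The first two terms on the right are at most $C\|w\|\beta$, and $\sqrt D\ln n\le D\sqrt{\ln n}$. With \eqref{eq:self} and \eqref{eq:ext} for $v=\pm w$, this proves \eqref{eq:bah}. The total exceptional probability is at most $39n^{-\alpha-1}\le n^{-\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
Choose $B_n\to\infty$ with $B_nD/\sqrt n\to0$. Put $r=B_n\sqrt{D/n}$ and $R=A\sqrt D\,r$. Then $R\to0$, and $T(R,r)$ is the whole ball of radius $r$. Let $\hu$ be either $u_{r,w}$ or $u_{r,-w}$. By \eqref{eq:Z}, $\E\|\hu\|^2=o(r^2)$. So $\|\hu\|<r$ with probability tending to one. Also $\PP(\mathcal G)\to1$.

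Apply \eqref{eq:b} to $k_x$. For a suitable constant $C_3$, the variable
\[
\zeta(x)=\one_{\mathcal G}\big(|\hu(x)|-C_3\sqrt D\,\beta\big)_+
\]
satisfies $\PP(\zeta(x)>C_3\sqrt{D\ell/n})\le18e^{-\ell}$ for all $\ell>0$. By Fubini's theorem, $\E P\zeta^4\le CD^2/n^2$. On $\mathcal G$ we have $\hu^4\le16\zeta^4+4C_3^2D\beta^2\hu^2$ pointwise. Therefore, on $\mathcal G$,
\[
\beta\le B_nD/n+4(P\zeta^4)^{1/2}+CR\beta .
\]
It follows that $\beta=O_{\PP}(B_nD/n)=o_{\PP}(n^{-1/2})$.

Now use \eqref{eq:a} with $\ell=R^{-1/2}$. Since $\sqrt{D/n}\le R$ for large $n$, with probability tending to one,
\[
\sqrt n\,|\langle w,\hu-L_n\rangle|\le C\big(\sqrt n\,\beta+R^{1/4}+R^{1/2}\big).
\]
By Lemma \ref{lem:path}, $\langle w,s_n-s_M\rangle$ lies between $\langle w,u_{r,-w}\rangle$ and $\langle w,u_{r,w}\rangle$ for every minimizer. This proves \eqref{eq:lin}. The variable $\psi_0w$ is centered and bounded by $A^2\sqrt D=o(\sqrt n)$, so Lindeberg's theorem gives the last claim.
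\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
In both examples, $X$ is uniform on $[0,1]$.

(i) Take $\rho(t)=t^2/2$ for $|t|\le4$ and $\rho(t)=4|t|-8$ otherwise. Split $[0,1]$ into an interval $I_0$ of length $1/D$ and two intervals $I_+,I_-$ of equal length. Split $I_+$ into $D-1$ equal cells. Let $h_j$ equal $1$ and $-1$ on the two halves of cell $j$, and zero elsewhere. Define
\[
\phi=\one_{I_0}+D^{-1/2}\one_{I_+\cup I_-},\qquad M=\mathrm{span}(\phi,h_1,\dots,h_{D-1}),\qquad Y=\one_{I_+}(X)-\one_{I_-}(X)+\varepsilon,
\]
where $\varepsilon$ is an independent Rademacher variable. The spanning functions are orthogonal, are bounded by one and have norms of order $D^{-1/2}$. At most two of them are nonzero at any point. After normalization they therefore form a localized basis. Moreover $s_M=0$ and $\psi_t=Y-t$ for $|t|\le1$, so (\textbf{C1})--(\textbf{C3}) hold.

Put $N_j=\sum_ih_j^2(X_i)$, $S_j=\sum_ih_j(X_i)$ and $E_j=\sum_i\varepsilon_ih_j(X_i)$. With probability tending to one, all $N_j$ are positive, and the least-squares coefficient of $\phi$ is
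\[
\hat\theta=\frac{nP_n(Y\phi)-D^{-1/2}\sum_jS_j(S_j+E_j)/N_j}{nP_n\phi^2-D^{-1}\sum_jS_j^2/N_j}.
\]
Given the $N_j$, the variables $S_j(S_j+E_j)/N_j$ are independent, with mean one and variance at most three. The denominator is $(2+o_{\PP}(1))n/D$, and $nP_n(Y\phi)=O_{\PP}(\sqrt{n/D})=o_{\PP}(\sqrt D)$. Hence
\[
\hat\theta=-(1+o_{\PP}(1))\frac{D^{3/2}}{2n}.
\]
If a Huber minimizer has $\|s_n\|_\infty\le1$, its residuals lie in $[-3,3]$. It then solves the normal equations of least squares, and so equals $\hat\theta$ on $I_0$. This proves (i).

(ii) Take $\rho(t)=|t|$, let $M$ be the histograms on $D$ equal cells, and let $Y$ be uniform on $[-1,1]$ and independent of $X$. Then $s_M=0$ and $a=1$. We take $w=1$. Let $s_n^+$ and $s_n^-$ choose the upper and lower sample medians in each cell.

The cell counts satisfy $N_j=(1+o_{\PP}(1))n/D$ uniformly in $j$. For $j\ne k$, $\E(-1)^{N_j+N_k}=(1-4/D)^n\to0$, so the proportion of even counts tends to $1/2$ in probability. Given the counts, the gaps between the two medians are independent. The gap is zero when $N_j$ is odd. When $N_j$ is even and positive, it is a uniform spacing, with mean $2/(N_j+1)$ and second moment at most $8/N_j^2$. By Chebyshev's inequality, the average gap is $(1+o_{\PP}(1))D/n$.
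\end{proof}

\subsection{Proofs of Section \ref{s:trig}}

\begin{proof}[Proof of Theorem \ref{th:lambda}]
By (\textbf{T2}) for single functions and a union bound, $N(L_n)\le C_4\eta$ outside an event of probability $n^{-\alpha-1}$, for some $C_4\ge1$. Put $R=4C_4\eta$ and $T=T(R,r_*)$. For $c$ small, $2/n\le R\le\delta_1$.

Every $u\in M$ satisfies $u(X_i)=\int a(x)u(x)k_x(X_i)\,dP^X(x)$. Hence, for $w\in\W$,
\[
\Delta_T(w)\le AR\int\E\Big|\frac1n\sum_i\epsilon_iw(X_i)k_x(X_i)\Big|\,dP^X(x)\le AR\Lambda\sqrt{D/n}.
\]
Also $P(|w|u^2)\le\Lambda R^2$ on $T$. Apply \eqref{eq:a} with $\ell$ a large multiple of $\ln n$, to all $w\in\W$ and all $\hu=u_{r_j,v}$ with $j\ge1$ and $v\in\pm\W$. Outside an event of probability $n^{-\alpha-1}$, the condition $\|\hu\|_\infty\le R$ implies
\[
N\big((1+\mu)\hu-L_n\big)\le C(\Lambda\eta^2+\eta^{3/2}).
\]
For $c$ small, the right side is at most $C_4\eta$, and then $N(\hu)\le R/2$. On $\mathcal B$, Lemma \ref{lem:boot} shows that each $u_{r_*,v}$ is interior to its ball and satisfies the last display, with $\mu=0$. By Lemma \ref{lem:path}, \eqref{eq:ext} holds for $v\in\pm\W$. Both conclusions follow.
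\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:trig}]
Write $|x-z|$ for the distance on the circle. Let $\pi_j$ be the orthonormal polynomials in $e^{ix}$ for the weight $\omega$, with leading coefficients $\kappa_j$. We first bound them by Korous's classical argument \cite[Section 7.1]{Sz}. Put $d_j(x)=(2\pi)^{-1}\sum_{0\le l<j}e^{ilx}$. By orthogonality,
\[
\omega(x)\pi_j(x)=\omega(x)\kappa_je^{ijx}+\int\pi_j(z)\,d_j(x-z)\,(\omega(x)-\omega(z))\,dz .
\]
Since $|d_j(x-z)|\le C/|x-z|$ and $|\kappa_j|\le\int|\pi_j|\le C$, we get $\|\pi_j\|_\infty\le C$.

We have $|k_x(z)|=|\sum_{j<D}\pi_j(x)\overline{\pi_j(z)}|$. The Christoffel--Darboux formula on the circle \cite[Section 11.4]{Sz} bounds this by $2\|\pi_D\|_\infty^2/|e^{ix}-e^{iz}|$. Therefore
\[
|k_x(z)|\le\frac{CD}{1+D|x-z|}.
\]
For every $z$, one of $|x-z|$ and $|x'-z|$ is at least $|x-x'|/2$. It follows that
\[
\|k_x\|\le C\sqrt D,\qquad\|k_x\|_1\le C\ln D,\qquad\|k_xk_{x'}\|_2\le\frac{CD^{3/2}}{1+D|x-x'|}.
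\]
Take a regular grid $(x_l)$ of $7D$ points. By Bernstein's inequality $\|u'\|_\infty\le m\|u\|_\infty$, the set $\W=\{2k_{x_l}\}$ satisfies (\textbf{M2}), after enlarging $A$. The bounds above give $\Lambda\le C\ln D$. So Theorem \ref{th:lambda} applies when $D\le cn/\ln^3n$.
\end{proof}

\subsection{Probabilistic tools}\label{s:tools}

\begin{itemize}
\item (\textbf{T1}) \emph{Symmetrization and contraction} \cite[Theorems 4.4 and 4.12, Lemma 6.3]{LT}. If $|w'|\le|w|$, then $\Delta_T(w')\le\Delta_T(w)$. If $H_0=0$ and $|H_t-H_{t'}|\le w|t-t'|$ pointwise, then
\[
\E\sup_{u\in T}|(P_n-P)H_u|\le4\Delta_T(w).
\]
\item (\textbf{T2}) \emph{Bousquet's inequality} \cite{Bo}. Let $Z=\sup_f|(P_n-P)f|$, over a countable class with $|f|\le b$ and $Pf^2\le v$. With probability at least $1-e^{-\ell}$,
\[
Z\le2\E Z+\sqrt{2v\ell/n}+3b\ell/n .
\]
\item (\textbf{T3}) \emph{Matrix Chernoff inequality} \cite[Theorem 1.1]{Tr}. Suppose that $\|u\|_\infty^2\le B\,Pu^2$ on a space of dimension at most $D$. With probability at least $1-De^{-n/(3B)}$, all $u$ in this space satisfy $P_nu^2\le2Pu^2$.
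\end{itemize}

\end{document}
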